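# K-Free Cheeger Inequalities for Spectral Ensemble Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral ensemble clustering seeks a $K$-way normalized cut of a co-association matrix. This discrete problem is equivalent to weighted K-means, but the equivalence does not say whether the eigenvalues of the matrix reflect actual clusters. The known inequalities that turn eigenvalues into $K$ clusters lose factors growing with $K$. We remove this loss for every nonnegative symmetric similarity matrix. If the normalized Laplacian satisfies $\lambda_\ell\ge C\sqrt{\ell-K}\,\lambda_K$ for some $\ell>K$, there are $K$ disjoint clusters of conductance $O((\ell-K)\lambda_K/\sqrt{\lambda_\ell})$. The same bound holds for the normalized cut, with $\lambda_1+\dots+\lambda_K$ in place of $\lambda_K$. Both bounds are tight, and all constants are absolute. In particular, a constant ratio $\lambda_{K+1}/\lambda_K$ forces the eigenvectors to be close to the span of $K$ cluster indicators, which justifies the eigengap heuristic for any number of clusters. We also eliminate the factor $K^6$ from the higher-order inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan, with no gap assumption. Finally, when the basic partitions have $\bar K\ge K$ clusters on average, the worst-case gap of the spectral relaxation is $\Theta(\bar K-K+1)$.

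**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; I.5.3 [Pattern Recognition]: Clustering

**General Terms:** Theory

**Keywords:** Ensemble Clustering, Normalized Cut, Eigengap, Cheeger Inequality

## 1. INTRODUCTION

Ensemble clustering merges several basic partitions of a data set into one. A standard approach counts how often each pair of instances is placed together and partitions the resulting co-association graph [2]. Liu, Liu, Wu, Tao and Fu [7] took the normalized cut [17] as the criterion and showed that it equals a weighted K-means objective, up to an additive constant. Their identity concerns partitions, whereas eigenvectors solve a continuous relaxation. Whether a good relaxed solution implies a good partition is a separate question. It also underlies the common practice of choosing $K$ where the spectrum has a gap [16].

Earlier answers are of two kinds. Results of the first kind assume that $K$ good clusters exist and show how to find them [9, 13, 15]. Some have constants independent of $K$, but their hypotheses cannot be read from the spectrum. Results of the second kind derive clusters from eigenvalues alone. They include the higher-order Cheeger inequalities [5, 8], of which Li [6] recently announced a sharp form, and the decomposition of [12], which needs $\lambda_{K+1}\ge\mathrm{poly}(K)\sqrt{\lambda_K}$. Without a gap, a loss of $\sqrt{\log K}$ is unavoidable [5, 8].

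The closest result is that of Kwok, Lau, Lee, Oveis Gharan and Trevisan [4]. For $\ell>K$ they find $K$ disjoint sets of conductance $O(\ell K^6\lambda_K/\sqrt{\lambda_\ell})$. They reduce the loss to $(\ell/K)\log^2K$ by giving up a constant fraction of the sets. Thus, even at a clear gap with $\ell=K+1$, obtaining all $K$ clusters from their inequality costs a factor $K^7$.

We show that the correct factor is $\ell-K$. We then describe the clusters implied by an eigengap, treat graphs without a gap, and prove tightness. Lastly we use the small trace of a co-association matrix to bound its relaxation gap with no spectral assumption, for both complete and incomplete basic partitions.

## 2. NORMALIZED CUT AND ITS SPECTRAL RELAXATION

Let $\mathcal X$ contain $n$ instances. Let $\mathbf S$ be a symmetric nonnegative matrix on $\mathcal X$, possibly with nonzero diagonal, whose row sums $w(x)$ are positive. Put $\mathbf D=\mathrm{diag}(w)$ and $\mathcal L=\mathbf I-\mathbf D^{-1}\mathbf S$. The operator $\mathcal L$ is self-adjoint for $\langle f,g\rangle=\sum_xw(x)f(x)g(x)$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n\le2$, with orthonormal eigenfunctions $v_1,\dots,v_n$ and $v_1$ constant. We set $\lambda_{n+1}=2$ and $\Lambda_K=\lambda_1+\dots+\lambda_K$.

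For a nonempty set $A$, define

$$\mathrm{vol}(A)=\sum_{x\in A}w(x),\qquad \phi(A)=\frac{\sum_{x\in A,\,y\notin A}\mathbf S(x,y)}{\mathrm{vol}(A)}.$$

We study two objectives:

$$\rho_K=\min_{\text{disjoint }A_1,\dots,A_K}\ \max_i\phi(A_i),\qquad 
\mathrm{Ncut}_K=\min_{\text{partitions }C_1,\dots,C_K}\ \sum_i\phi(C_i).$$

All sets here are nonempty. The variational principles for eigenvalues give $\rho_K\ge\lambda_K/2$ and $\mathrm{Ncut}_K\ge\Lambda_K$, and $\Lambda_K$ is the value of the spectral relaxation.

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. Proofs appear in the appendix.

### 2.1 From Eigenvalues to Exactly K Clusters

**THEOREM 1.** *There is an absolute constant $C_*$ with the following property. Let $K<\ell\le n+1$ and $m=\ell-K$. If $\lambda_\ell>0$ and*

$$\lambda_\ell\ge C_*\sqrt m\,\lambda_K,\tag{1}$$

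*then*

$$\rho_K\lesssim\frac{m\,\lambda_K}{\sqrt{\lambda_\ell}},\qquad \mathrm{Ncut}_K\lesssim\frac{m\,\Lambda_K}{\sqrt{\lambda_\ell}}.\tag{2}$$

**REMARK 1.** *No cluster is given up, and nothing is assumed about cluster sizes. The factor $m$ counts only the eigenvalues after the $K$-th. Some hypothesis like Eq. 1 is necessary: otherwise $\ell=K+1$ would give $\rho_K\lesssim\sqrt{\lambda_K}$, which is false [5, 8].*

**REMARK 2.** *The proof alternates two operations on disjointly supported functions. The first adds functions but raises their Rayleigh quotients. The second restores the quotients, and the number of functions it loses depends only on how many eigenvalues lie in the current range. Errors therefore do not accumulate as the family grows. Kitaev [3] used a similar alternation of enlargement and error reduction to obtain dimension-free bounds for approximate operator algebras.*

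### 2.2 Clusters Implied by an Eigengap

Let $\Pi$ be the orthogonal projection onto $\mathrm{span}(v_1,\dots,v_K)$, and let $F(x)=(v_1(x),\dots,v_K(x))$ be the spectral embedding.

**THEOREM 2.** *Suppose $\lambda_{K+1}>0$ and $\lambda_{K+1}\ge C_*\lambda_K$. There are disjoint sets $A_1,\dots,A_K$ with $\phi(A_i)\lesssim\lambda_K/\sqrt{\lambda_{K+1}}$ such that the orthogonal projection $\Pi'$ onto the span of their indicators satisfies*

$$\|\Pi-\Pi'\|_{\mathrm{op}}^2\lesssim\lambda_K/\lambda_{K+1}.\tag{3}$$

*The sets cover all but an $O(\lambda_K/\lambda_{K+1})$ fraction of the volume. Moreover, the optimal K-means cost of the points $F(x)$ with weights $w(x)$ is $O(\Lambda_K/\lambda_{K+1})$.*

**REMARK 3.** *The hypothesis involves one ratio of eigenvalues, and the same threshold works for every $K$. Both eigenvalues may be arbitrarily small. Closeness to a span of indicators, which rounding results such as [15] take as their input, is here a conclusion.*

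**REMARK 4.** *A bound on every cluster requires leaving some instances unassigned. Take $K\ge2$ instances with loops of weight $1-1/K$, and join each to a hub with weight $1/K$. Then $\lambda_K=1/K$ and $\lambda_{K+1}>1$. Yet in any $K$-partition, the part containing the hub has conductance at least $1/4$.*

## 3. GENERALITY AND TIGHTNESS

### 3.1 Generality

The next theorem requires no gap.

**THEOREM 3.** *Let $K<\ell\le n+1$, $\lambda_\ell>0$, $m=\ell-K$ and $\eta=\Lambda_K/\lambda_\ell$. Then*

$$\text{(a) }\ \rho_K\lesssim\frac{m\lambda_K}{\lambda_\ell},\qquad
\text{(b) }\ \mathrm{Ncut}_K\lesssim\eta+m\min\{\eta,1\},\qquad
\text{(c) }\ \rho_K\lesssim\frac{\ell\lambda_K}{\sqrt{\lambda_\ell}}.$$

**REMARK 5.** *Part (c) is the inequality of [4] with the factor $K^6$ deleted. Their bound for two clusters thus holds for any number of clusters.*

### 3.2 Tightness

Given basic partitions $\pi_1,\dots,\pi_r$, the co-association matrix has $\mathbf S(x,y)$ equal to the number of basic partitions that put $x$ and $y$ in one cluster. Two basic partitions already attain our bounds.

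**THEOREM 4.** *For all $K,M\ge2$ there are two basic partitions, each with $K-2+M$ clusters, whose co-association matrix satisfies*

$$0<\Lambda_K=\lambda_K\le\frac{\pi^2}{4M^2},\qquad \mathrm{Ncut}_K\ge\rho_K\ge\frac1{4M}\ge\frac{(\ell-K)\Lambda_K}{20\sqrt{\lambda_\ell}}$$

*for every $K<\ell\le n$. Eq. 1 holds whenever $\ell-K$ exceeds an absolute constant.*

## 4. COMPLETE AND INCOMPLETE EVIDENCE

Now let $\pi_i$ divide a subset $\mathcal X_i\subseteq\mathcal X$ into $K_i$ clusters. Instances outside $\mathcal X_i$ contribute no counts from $\pi_i$ to $\mathbf S$. Suppose each instance belongs to at least $\tau\ge1$ of these subsets, and put

$$\bar K=\frac1\tau\sum_{i=1}^rK_i.$$

For complete basic partitions we take $\tau=r$, so $\bar K$ is their average number of clusters.

**THEOREM 5.** *For every such co-association matrix and every $K\le n$,*

$$\Lambda_K\le\mathrm{Ncut}_K\lesssim\Lambda_K+(\bar K-K)_+\min\{\Lambda_K,1\}.\tag{4}$$

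*For integers $\bar K\ge K\ge2$, the worst-case ratio $\mathrm{Ncut}_K/\Lambda_K$ is $\Theta(\bar K-K+1)$.*

**REMARK 6.** *If complete basic partitions use $K+O(1)$ clusters on average, the eigenvalues determine the optimal normalized cut within an absolute constant, however much the partitions disagree. The experiments in [7] use up to $\sqrt n$ clusters per basic partition. Theorem 5 gives the order of the worst-case loss caused by such over-clustering.*

## 5. CONCLUSIONS

We have shown that, under a mild gap, the cost of converting eigenvalues into $K$ clusters is governed by $\ell-K$ and does not grow with $K$. This gives a guarantee for the eigengap heuristic and determines the relaxation gap of spectral ensemble clustering. The results are structural. The constants have not been optimized, and we do not claim that K-means iterations find the clusters constructed here.

## APPENDIX

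Write $\Delta f=f(x)-f(y)$ and

$$\mathcal E(f)=\langle f,\mathcal Lf\rangle=\tfrac12\sum_{x,y}\mathbf S(x,y)(\Delta f)^2,\qquad R(f)=\frac{\mathcal E(f)}{\|f\|^2}.$$

Let $N(t)$ count the eigenvalues $\lambda_1,\dots,\lambda_n$ that are at most $t$. Euclidean norms are written $|\cdot|$. The notation $\mathrm{polylog}(z)$ means a quantity at most $b\log^b(z+2)$ for an absolute constant $b$.

A *$t$-family* is a list of nonzero functions with pairwise disjoint supports, each with $R\le t$. Its *total* is the sum of their Rayleigh quotients.

## A. PROOF OF THEOREM 1

Fix $\kappa=\lambda_\ell/4\le1/2$. If $R(g)\le\kappa$, let $c(g)\ge1$ be the largest size of a $\kappa$-family supported within $\mathrm{supp}\,g$.

### A.1 Preliminary Lemmas

**LEMMA 1.**

*(i) Disjointly supported functions satisfy $\mathcal E(\sum_if_i)\le2\sum_i\mathcal E(f_i)$.*

*(ii) Every $\kappa$-family satisfies $\sum_ic(g_i)\le\ell-1$. If it has at least $K$ members, then $\sum_i(c(g_i)-1)<m$.*

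*(iii) Any $j\le K$ disjoint nonempty sets satisfy $\mathrm{Ncut}_K\le2\sum_i\phi(A_i)+2(K-j)$.*

*Proof.* An edge meets at most two supports, which gives (i). By (i) and the min–max principle, a $\kappa$-family has at most $N(2\kappa)\le\ell-1$ members. Apply this to the union of the families defining the $c(g_i)$ to obtain (ii).

For (iii), the case $j=0$ follows from $\phi\le1$. Otherwise add all uncovered instances to the set of largest volume. Its boundary is then at most the sum of the other boundaries, so the resulting partition has normalized cut at most $2\sum_i\phi(A_i)$. Splitting one part in two adds at most $2$. Do this $K-j$ times. ∎

We use the following theorem of Lee, Oveis Gharan and Trevisan [5, Section 4]: *for every weighted graph, $d\le n$ and $\delta\in(0,1)$, there are at least $(1-\delta)d$ nonzero disjointly supported functions with $R\lesssim\delta^{-7}\log^2(d+1)\lambda_d$.* Loops enter that result only through the vertex weights. We need a local version.

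**LEMMA 2.** *Let $t>0$ and $\delta\in(0,1)$. If $R\le t$ on a $d$-dimensional space of functions supported in $\Omega$, then $\Omega$ supports a $C\delta^{-7}\log^2(d+1)t$-family of size at least $(1-\delta)d$.*

*Proof.* Contract $\mathcal X\setminus\Omega$ to a vertex $*$, or add an isolated vertex $*$ if $\Omega=\mathcal X$. Give it a loop so heavy that $R(1_*)\le t$. The new graph has $\lambda_{d+1}\le2t$. Apply the quoted theorem with $d+1$ and $\delta/2$, and discard the function, if any, that is nonzero at $*$. At least $(1-\delta/2)(d+1)-1\ge(1-\delta)d$ functions remain, and their quotients are the same in the original graph. ∎

The next lemma uses Maz'ya's dyadic truncation [10].

**LEMMA 3.** *For $g\ne0$ there are a function $0\le\psi\le1$ supported in $\mathrm{supp}\,g$ and a nonempty set $U$ on which $\psi=1$, such that*

$$\|\psi\|^2\le16\,\mathrm{vol}(U),\qquad\mathcal E(\psi)\le16R(g)\,\mathrm{vol}(U).$$

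*Proof.* Replace $g$ by $|g|$. For $p\in\mathbb Z$ put $\psi_p=\min\{1,(2^{-p}g-1)_+\}$ and $V_p=\mathrm{vol}\{g>2^p\}$. Then $Z=\sum_p4^pV_p\ge\|g\|^2/3$. On each edge, the increments of the functions $2^p\psi_p$ have one sign and sum to $\Delta g$. Thus $\sum_p4^p\mathcal E(\psi_p)\le\mathcal E(g)$, and

$$\sum_p4^p\Big(\frac{\mathcal E(\psi_p)}{R(g)}+V_p\Big)\le4Z=16\sum_p4^pV_{p+1}.$$

If $R(g)=0$, all the energies vanish and we omit the fraction. For some $p$ with $V_{p+1}>0$, the bracket is at most $16V_{p+1}$. Take $\psi=\psi_p$ and $U=\{g>2^{p+1}\}$. ∎

We round functions to sets by a local version of the tent-function argument of [4].

**LEMMA 4.** *Let $R(g)\le\kappa$ and $c=c(g)$. There are a nonempty set $A\subseteq\mathrm{supp}\,g$ and a function $f$ supported in $\mathrm{supp}\,g$ with*

$$\phi(A)\lesssim\frac{cR(g)}{\sqrt\kappa},\qquad \|1_A-f\|^2+\frac{\mathcal E(f)}\kappa\lesssim\frac{cR(g)}{\kappa}\mathrm{vol}(A).$$

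*Proof.* Take $\psi,U$ from Lemma 3, and divide $[0,1]$ into $2c$ intervals of length $\gamma=1/(2c)$. For each interval $I$, let $\psi_I$ be $\psi$ clipped to $I$, and let $\zeta_I=\mathrm{dist}(\psi,\mathbb R\setminus I)$. The functions $\zeta_I$ have disjoint supports within $\mathrm{supp}\,g$. Also $\mathcal E(\zeta_I)\le\mathcal E(\psi_I)$ and $\sum_I\mathcal E(\psi_I)\le\mathcal E(\psi)$.

By the definition of $c$, at least $c$ intervals satisfy $\kappa\|\zeta_I\|^2\le\mathcal E(\zeta_I)$. Fix one of them with $E:=\mathcal E(\psi_I)\le\mathcal E(\psi)/c$. The set $Y=\{\zeta_I\ge\gamma/8\}$ has volume at most $64E/(\kappa\gamma^2)$.

Choose $\theta$ uniformly from the middle half of $I$, and let $A=\{\psi>\theta\}\supseteq U$. Edges with $|\Delta\psi_I|\ge\gamma/8$ have total weight at most $64E/\gamma^2$. Any other edge that can be cut lies inside $Y$, and is cut with probability at most $2|\Delta\psi_I|/\gamma$. By Cauchy–Schwarz, the expected boundary weight is at most

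$$\frac{64E}{\gamma^2}+\frac2\gamma\sqrt{E\,\mathrm{vol}(Y)}\le\frac{80E}{\gamma^2\sqrt\kappa}.$$

Fix a threshold attaining this bound. Let $f$ be $\psi$ clipped to the middle half of $I$ and rescaled affinely to $[0,1]$. Then $f=1_A$ outside $Y$, and $\mathcal E(f)\le4E/\gamma^2$. Both claims follow from $E/\gamma^2\le64cR(g)\mathrm{vol}(A)$. ∎

### A.2 Enlarging a Family

**LEMMA 5.** *Let $g_1,\dots,g_j$ be a $t$-family, with $j\ge1$ and $t>0$. Suppose $N(t)\ge j+d$ for an integer $d\ge1$. Let $0<\delta\le1/2$ and $t'=C\delta^{-9}\log^2(d+2)t$. There are disjoint sets $\Omega_0,\dots,\Omega_j$ and integers $n_0\ge0$, $n_1,\dots,n_j\ge1$ such that:*

*(a) for $i\ge1$, $\Omega_i$ supports a nonzero function $g_i'$ with $R(g_i')\lesssim R(g_i)$;*

*(b) each $\Omega_i$ supports a $t'$-family of size $n_i$;*

*(c) $j+(1-\delta)d\le\sum_in_i\le j+d$.*

*In particular, there is a $t'$-family of size $\sum_in_i$ with total at most $C\sum_iR(g_i)+2dt'$.*

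*Proof.* Put $\alpha=128t$, $G_i=\mathrm{supp}\,g_i$ and

$$h_i=\alpha(\alpha+\mathcal L)^{-1}1_{G_i},\qquad h=(h_1,\dots,h_j).$$

The operator $\alpha(\alpha+\mathcal L)^{-1}$ preserves nonnegativity and constants. Hence $h_i\ge0$ and $\sum_ih_i\le1$. Also $\mathcal Lh_i=\alpha(1_{G_i}-h_i)$.

*Step 1: an energy estimate valid for every function.* Let $J(f)=\sum_{x,y}\mathbf S(x,y)f(x)^2|\Delta h|^2$. The discrete product rule gives

$$\alpha\|f\|^2\ge\sum_i\langle f^2h_i,\mathcal Lh_i\rangle=\frac{J(f)}2+\frac12\sum_{x,y}\mathbf S(x,y)\,\Delta(f^2)\,\frac{h(x)+h(y)}2\cdot\Delta h.$$

Since $|h|\le1$, Cauchy–Schwarz bounds the absolute value of the last term by $\sqrt{2\mathcal E(f)J(f)}\le J(f)/4+2\mathcal E(f)$. This yields the Caccioppoli-type inequality

$$J(f)\le8\mathcal E(f)+4\alpha\|f\|^2.\tag{5}$$

*Step 2: the old functions survive.* Put $q_i=1-h_i$, so that $\mathcal Lq_i=-\alpha q_i$ on $G_i$. Expanding each edge term verifies the ground-state identity

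$$\mathcal E(gq)=\langle g^2q,\mathcal Lq\rangle+\tfrac12\sum_{x,y}\mathbf S(x,y)q(x)q(y)(\Delta g)^2.$$

It follows that

$$\mathcal E(g_iq_i)+\alpha\|g_iq_i\|^2\le\mathcal E(g_i).\tag{6}$$

Thus at most half of $\|g_i\|^2$ lies on $\{h_i\le7/8\}$, and at most a quarter lies on $\{h_i\le3/4\}$. Since $g_i(x)\Delta q_i=\Delta(g_iq_i)-q_i(y)\Delta g_i$, Eq. 6 also gives

$$\sum_{x,y}\mathbf S(x,y)g_i(x)^2(\Delta h_i)^2\le8\mathcal E(g_i).$$

Consequently $g_i'=g_i\min\{1,8(h_i-3/4)_+\}$ satisfies $\|g_i'\|^2\ge\|g_i\|^2/2$ and $\mathcal E(g_i')\lesssim\mathcal E(g_i)$.

*Step 3: choosing the regions.* Since $N(t)\ge j+d$, there is a $d$-dimensional space $W$, orthogonal to all the $g_i$, on which $R\le t$. Put $H=\max_ih_i$ and $B=\lceil12/\delta\rceil$. Divide $[1/2,3/4)$ into $B$ equal half-open intervals $I$.

The quadratic forms $\|f1_{\{H\in I\}}\|^2$ on $W$ have traces summing to at most $d$. Fix an interval $I$ whose form has trace at most $d/B$. This form is at most $\|f\|^2/4$ on a subspace $W'$ of dimension $d'\ge d-4d/B\ge(1-\delta/3)d$.

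Let $\theta$ be the midpoint of $I$, and define

$$\chi_0=\min\{1,8B(\theta-H)_+\},\qquad\chi_i=\min\{1,8B(h_i-\theta)_+\}\quad(i\ge1).$$

Their supports $\Omega_i$ are disjoint because $\theta>1/2$. Since $\theta<3/4$, each $g_i'$ is supported in $\Omega_i$, which proves (a). At every point outside $\{H\in I\}$, one of the $\chi_i$ equals $1$.

*Step 4: counting local eigenvalues.* We argue as in IMS localization [14]. Let $f=g+f'$ with $g\in\mathrm{span}(g_i)$ and $f'\in W'$. The two summands are orthogonal, and each has at most a quarter of its squared norm on $\{H\in I\}$. Therefore

$$\sum_i\|\chi_if\|^2\ge\|f\|^2/2.$$

Lemma 1(i) gives $\mathcal E(f)\le4t\|f\|^2$. Since $\sum_i(\Delta\chi_i)^2\le128B^2|\Delta h|^2$, Eq. 5 implies

$$\sum_i\mathcal E(\chi_if)\le2\mathcal E(f)+128B^2J(f)\lesssim B^2t\|f\|^2.$$

Restrict $\mathcal E$ to the functions supported in each $\Omega_i$, and apply the min–max principle to the direct sum of these forms. Together they have at least $j+d'$ eigenvalues that are at most $CB^2t$. By (a), each region with $i\ge1$ contributes at least one. We can thus choose $d_0\ge0$ and $d_1,\dots,d_j\ge1$, summing to $j+d'$, such that $\Omega_i$ supports a $d_i$-dimensional space with $R\le CB^2t$. Each $d_i$ is at most $d+1$.

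Lemma 2 gives (b) with $n_i=\lceil(1-\delta/3)d_i\rceil$. There is no loss when $d_i=1$, and the other $d_i$ sum to at most $2d'$. The total loss is at most $2\delta d'/3$, which proves (c).

For the last assertion, use $g_i'$ in each region with $i\ge1$ and $n_i=1$. The other regions contribute at most $2d$ functions. ∎

### A.3 Restoring the Rayleigh Quotients

We next diffuse and threshold, an operation familiar from [11]. Put $C_1=4096$.

**LEMMA 6.** *Let $k\le n$, $t>0$, $t\ge C_1\lambda_k$ and $N(C_1t)\le k+y$. Given a $t$-family of size $j$ and total $\Sigma$, there is a $t/2$-family of size at least $j-Cy$ and total at most $\Sigma/4+C\Lambda_k+Cty$.*

*Proof.* Apply Lemma 3 to each member $g_i$ to obtain $\psi_i$ and $U_i$. Set

$$h_i=e^{-\mathcal L/(512t)}\psi_i,\qquad\tilde g_i=(h_i-1/2)_+.$$

We have $h_i\ge0$ and $\sum_ih_i\le1$, so the $\tilde g_i$ have disjoint supports. The inequality $(1-e^{-u})^2\le u$ gives

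$$\|h_i-\psi_i\|^2\le\frac{\mathcal E(\psi_i)}{512t}\le\frac{\mathrm{vol}(U_i)}{32}.$$

Hence $h_i\ge3/4$ on at least half the volume of $U_i$, and $\|\tilde g_i\|^2\ge\mathrm{vol}(U_i)/32$.

The functions $e_i=\psi_i/\sqrt{\mathrm{vol}(U_i)}$ are orthogonal, with $\|e_i\|^2\le16$ and $\mathcal E(e_i)\le16R(g_i)$. Since $\mathcal E(\tilde g_i)\le\mathcal E(h_i)$,

$$R(\tilde g_i)\le32\sum_p\lambda_pe^{-\lambda_p/(256t)}\langle e_i,v_p\rangle^2.$$

Split the right side into three parts, and use $\sum_i\langle e_i,v_p\rangle^2\le16$.

- The terms with $\lambda_p>C_1t$ contribute at most $512e^{-16}R(g_i)\le R(g_i)/4$.
- The terms with $p\le k$ contribute $a_i\le512\lambda_k\le t/8$, and $\sum_ia_i\le512\Lambda_k$.
- The remaining terms, at most $y$ in number, contribute $b_i$ with $\sum_ib_i\le512C_1ty$.

Discard the $O(y)$ functions with $b_i>t/8$. The others have $R\le t/2$ and the stated total. ∎

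Alternating the two operations gives the central estimate.

**LEMMA 7.** *There is an absolute constant $b\ge1$ such that the following holds with $P(z)=b\log^b(z+2)$. Let $k\le n$, $z\ge1$, $\lambda>0$ and $\lambda\ge\lambda_k$. Suppose*

$$N(T\lambda)\le k+zT^4\qquad\text{for }1\le T\le P(z).$$

*Then there is a nonempty $C_1\lambda$-family of size between $k-zP(z)$ and $k$, with total at most $C\Lambda_k+zP(z)\lambda$.*

*Proof.* Put $t=C_1\lambda$. For an integer $d\ge1$, let $2^p$ be the least power of two exceeding $C_0\log^2(d+2)$, where $C_0$ is a large absolute constant. Put $T=C_1^22^p$ and $y=zT^4$.

A *round* starts from a $t$-family of size $j\le k-d$. It applies Lemma 5 with $\delta=1/2$ to obtain a $2^pt$-family, and then applies Lemma 6 $p$ times to return to a $t$-family. Provided $T\le P(z)$, the round adds between $d/2$ and $d$ members and removes at most

$$Cpy\lesssim z\log^9(d+2).$$

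Fix $d=\lceil C'z\log^9(z+2)\rceil$, with $C'$ so large that fewer than $d/2$ members are removed. The quantities $T$, $2^p$, $d/z$ and $y/z$ are now $\mathrm{polylog}(z)$, with constants independent of $b$. We may therefore choose $b$ so that $T\le P(z)$ and $d\le zP(z)$.

For large $C_0$, a round changes the total from $\Sigma$ to at most

$$4^{-p}(C\Sigma+2d\,2^pt)+C\Lambda_k+C2^pty\le\Sigma/2+C\Lambda_k+z\,\mathrm{polylog}(z)\lambda.$$

Start with the constant function, whose total is zero, and perform rounds while $j\le k-d$. The size increases in every round and never exceeds $k$. After each round the total is at most $2C\Lambda_k+2z\,\mathrm{polylog}(z)\lambda$. Increasing $b$ if necessary completes the proof. ∎

### A.4 The Largest Conductance

If $\lambda_K=0$, the graph has at least $K$ components and Eq. 2 is immediate. Assume $\lambda_K>0$.

Choose $s\in\{1,\dots,m\}$ to minimize $\lambda_{K-1+s}/s^{1/4}$. Put $k=K-1+s$ and $\lambda=\lambda_k$, so that $\lambda\le s^{1/4}\lambda_K$. Any fixed quantity of the form $\mathrm{polylog}(s)\lambda$ is then $O(\sqrt s\,\lambda_K)$. We choose $C_*$ last, so that Eq. 1 makes each such quantity below smaller than $\kappa$.

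For $1\le T\le P(s)$ we have $T\lambda<\lambda_\ell$. Thus $s'=N(T\lambda)-K+1$ lies between $s$ and $m$. The choice of $s$ gives

$$\frac{\lambda}{s^{1/4}}\le\frac{\lambda_{K-1+s'}}{s'^{1/4}}\le\frac{T\lambda}{s'^{1/4}},$$

so $s'\le sT^4$. Lemma 7 therefore applies with $z=s$.

If the resulting family has size $j<k$, apply Lemma 5 with $d=k-j\le sP(s)$ and $\delta=1/(4P(s))$. In either case we obtain a $t_1$-family with

$$t_1=\mathrm{polylog}(s)\lambda,\qquad\text{size}\ge K-1+\tfrac34s,\qquad\text{total}\lesssim\Lambda_K+st_1.$$

Its size is an integer, hence at least $K$. Keep the $K$ members with the smallest values of $c$. At least $3s/4$ members of the whole family have $c$ at least as large as the largest value kept. Lemma 1(ii) shows that each kept member satisfies $c(g_i)\le1+4m/(3s)\le3m/s$. Using Lemma 1(ii) again for the sum,

$$\max_ic(g_i)R(g_i)\lesssim m\lambda_K,\qquad\sum_ic(g_i)R(g_i)\lesssim\Lambda_K+m\sqrt s\,\lambda_K.\tag{7}$$

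Lemma 4 now proves the bound on $\rho_K$.

### A.5 The Normalized Cut

By Lemmas 4 and 1(iii), it suffices to find a $\kappa$-family of size at least $K$ with

$$\sum_ic(g_i)R(g_i)\lesssim m\Lambda_K.\tag{8}$$

Eq. 7 provides one if $s$ is bounded by an absolute constant or if $\Lambda_K\ge\sqrt s\,\lambda_K$. Suppose instead that $s$ is large and $\Lambda_K<\sqrt s\,\lambda_K$. We then construct most of the functions at a scale below $\lambda_K$.

Put $z=s^{3/5}$, $\lambda'=\Lambda_K/z$ and $k'=N(\lambda')$. For large $s$ we have $P(z)\lambda'<\lambda_K$. At most $z$ of the first $K$ eigenvalues exceed $\lambda'$. Hence $K-z\le k'<K$, and $N(T\lambda')<K\le k'+z$ for $T\le P(z)$. Lemma 7 gives a $C_1\lambda'$-family of size $j=K-D$, where

$$1\le D\le z+zP(z)\le s^{2/3}.$$

Its total is at most $(C+P(z))\Lambda_K\lesssim m\Lambda_K$.

Apply Lemma 5 with $t=C_1\lambda$, $d=k-j=s-1+D$ and $\delta=1/2$. Since $s\le d\le2s$, the functions in part (b) form a $t_2$-family with $t_2=\mathrm{polylog}(s)\lambda$. Its size is at least $j+s/2\ge K$.

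Group these functions into *units*. Each function in $\Omega_0$ is a unit, and the functions in each other region supply $\lfloor n_i/2\rfloor$ disjoint pairs as units. The number of units is at least

$$n_0+\tfrac12\sum_{i\ge1}(n_i-1)\ge s/4\ge D.$$

Choose the $D$ units with the smallest sums of $c-1$. By Lemma 1(ii), their functions have $\sum c\le2D+4Dm/s\le6Dm/s$. Their contribution to Eq. 8 is thus at most

$$\frac{6Dm}{s}\,t_2\le m\,s^{-1/12}\,\mathrm{polylog}(s)\,\lambda_K\lesssim m\lambda_K.$$

Complete the family with $g_i'$ for each region $i\ge1$ containing no chosen unit. A region with $u\ge1$ chosen pairs contributes $2u\ge u+1$ functions, so the final size is at least $j+D=K$. The retained $g_i'$ have quotients $O(\lambda_K)$ and total $O(m\Lambda_K)$. Applied to the final family, Lemma 1(ii) bounds their contribution to Eq. 8 by $O(m\Lambda_K+m\lambda_K)$. This proves Eq. 8 and Theorem 1. ∎

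## B. PROOF OF THEOREM 2

If $\lambda_K=0$, take the $K$ components. Otherwise use Section A.4 with $m=s=1$. It gives $g_1,\dots,g_K$ with $c(g_i)=1$, $R(g_i)\lesssim\lambda_K$ and $\sum_iR(g_i)\lesssim\Lambda_K$. Take $A_i$ and $f_i$ from Lemma 4. The conductance bound follows at once.

For $g=\sum_ia_i1_{A_i}$ and $f=\sum_ia_if_i$, disjointness and Lemma 1(i) give

$$\|(\mathbf I-\Pi)g\|^2\le2\|g-f\|^2+\frac{2\mathcal E(f)}{\lambda_{K+1}}\lesssim\frac1{\lambda_{K+1}}\sum_ia_i^2R(g_i)\mathrm{vol}(A_i).\tag{9}$$

Thus $\|(\mathbf I-\Pi)\Pi'\|_{\mathrm{op}}^2\lesssim\lambda_K/\lambda_{K+1}$. For orthogonal projections of equal rank this norm equals $\|\Pi-\Pi'\|_{\mathrm{op}}$, which proves Eq. 3. Applying Eq. 3 to the constant function bounds the uncovered volume.

Finally, order the sets so that $A_K$ has the largest volume, and add the uncovered instances to it. The resulting partition $C_1,\dots,C_K$, with projection $\Pi''$, has weighted K-means cost

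$$K-\mathrm{tr}(\Pi\Pi'')=\sum_i\frac{\|(\mathbf I-\Pi)1_{C_i}\|^2}{\mathrm{vol}(C_i)}.$$

By Eq. 9, the $i$-th term is $O(R(g_i)/\lambda_{K+1})$ for $i<K$. For the last term, use $(\mathbf I-\Pi)1_{C_K}=-(\mathbf I-\Pi)\sum_{i<K}1_{A_i}$ and $\mathrm{vol}(A_i)\le\mathrm{vol}(C_K)$. Eq. 9 then bounds it by $O(\Lambda_K/\lambda_{K+1})$. ∎

## C. PROOF OF THEOREM 3

We begin with an additive bound.

**LEMMA 8.** *Under the assumptions of Theorem 3, $\mathrm{Ncut}_K\lesssim\eta+m$.*

*Proof.* The embedding $F$ never vanishes, since $v_1$ is constant. Put $u=F/|F|$, $\mu(x)=w(x)|F(x)|^2$ and $\sigma_{xy}=u(x)\cdot u(y)$. Orthonormality gives $\sum_x\mu(x)u(x)u(x)^\top=\mathbf I$. In particular, $\mu(\mathcal X)=K$ and $\sum_y\mu(y)\sigma_{xy}^2=1$ for every $x$.

Consider the matrix-valued function $G=|F|uu^\top$, with the Frobenius norm. We have $\|G\|^2=K$ and

$$|\Delta G|^2=(\Delta|F|)^2+2|F(x)||F(y)|(1-\sigma_{xy}^2)\le2|\Delta F|^2.$$

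Expand $G$ in the eigenfunctions.

- The coefficients with $p\ge\ell$ have total squared norm at most $\mathcal E(G)/\lambda_\ell\le2\eta$.
- Any single coefficient has norm at most $1$. Indeed, for a matrix $Q$ of Frobenius norm $1$, we have $\sum_x\mu(x)(u(x)^\top Qu(x))^2\le\sum_x\mu(x)|Qu(x)|^2=1$, and Cauchy–Schwarz applies.
- The first $K$ coefficients have total squared norm $\sum_{x,y}\mu(x)\mu(y)\sigma_{xy}^3$.

Therefore

$$\beta:=\sum_{x,y}\mu(x)\mu(y)\sigma_{xy}^2(1-\sigma_{xy})\le2\eta+m.\tag{10}$$

Use the distance $|u(x)-u(y)|$ and put $\epsilon=1/20$. Call $x$ *good* if its closed $\epsilon$-ball has $\mu$-mass at least $3/4$. Every other point contributes at least $\mu(x)\epsilon^2/8$ to Eq. 10, so these points have total mass $O(\beta)$.

Choose a maximal set of good points $x_1,\dots,x_j$ at pairwise distances greater than $2\epsilon$. A ball of radius $1/2$ has mass at most $(8/7)^2<3/2$, so it cannot contain two of their $\epsilon$-balls. The chosen points are therefore more than $9\epsilon$ apart.

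Their $2\epsilon$-balls $B_i$ cover all good points. Let $\beta_i$ be the part of Eq. 10 coming from $B_i\times B_i$. On these pairs $1-\sigma^2\le3\sigma^2(1-\sigma)$, so $\mu(B_i)^2\le\mu(B_i)+3\beta_i$. Hence $\mu(B_i)\le1+4\beta_i$, and summing gives $j\ge K-C\beta$.

Define

$$g_i=|F|\min\Big\{1,\Big(2-\frac{|u-u(x_i)|}{2\epsilon}\Big)_+\Big\}.$$

These functions have disjoint supports and squared norms at least $3/4$. Since $|F(x)||\Delta u|\le2|\Delta F|$, we have $|\Delta g_i|\le21|\Delta F|$. Each edge meets at most two supports, so $\sum_iR(g_i)\lesssim\Lambda_K$.

Discard the $O(\eta)$ functions with $R>\kappa$. At least $K-C(\eta+m)$ remain, so by Lemma 1(ii) only $O(\eta+m)$ of them have $c\ge2$. Discard those too. Lemma 4 gives at least $K-C(\eta+m)$ disjoint sets whose conductances sum to $O(\Lambda_K/\sqrt{\lambda_\ell})=O(\eta)$. Keep at most $K$ of them and apply Lemma 1(iii). ∎

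*Part (a).* If Eq. 1 holds, use Theorem 1 and $\lambda_\ell\le2$. Otherwise $m\lambda_K/\lambda_\ell>1/C_*$, and $\rho_K\le1$ suffices.

*Part (b).* If $\eta>1/(2C_*)$, use Lemma 8. Otherwise put $d=\lfloor2C_*m\eta\rfloor\le m$. If $d\ge K$, then $\mathrm{Ncut}_K\le K\lesssim m\eta$. If $d<K$, then

$$\lambda_{K-d}\le\frac{\Lambda_K}{d+1}\le\frac{\lambda_\ell}{2C_*m}.$$

Theorem 1 applies to $K-d$ clusters and gives $\mathrm{Ncut}_{K-d}\lesssim m\eta$. Lemma 1(iii) yields $\mathrm{Ncut}_K\lesssim m\eta+d\lesssim m\eta$.

*Part (c).* If $n<2K$, part (a) with index $n+1$ gives $\rho_K\lesssim K\lambda_K$, which suffices. Otherwise we may assume $\ell\ge2K$, because the claim at $2K$ implies it for $K<\ell<2K$. If Eq. 1 holds, use Theorem 1.

In the remaining case $\lambda_\ell\lesssim\sqrt\ell\,\lambda_K$. The theorem quoted from [5], with $d=2K$ and $\delta=1/2$, gives $K$ disjointly supported functions with $R\lesssim\log^2(2K+1)\lambda_\ell$. By Cheeger's sweep bound [1], the support of any nonzero $g$ contains a set of conductance at most $\sqrt{2R(g)}$. Hence

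$$\rho_K\lesssim\log(2K+1)\sqrt{\lambda_\ell}\lesssim\frac{\log(2K+1)\sqrt\ell\,\lambda_K}{\sqrt{\lambda_\ell}}\lesssim\frac{\ell\lambda_K}{\sqrt{\lambda_\ell}}.\qquad∎$$

## D. PROOF OF THEOREM 4

Take a cycle on $2M$ instances and $K-2$ further instances. The two basic partitions are the two perfect matchings of the cycle, with the further instances as singletons. On the cycle, $\mathbf S$ has diagonal entries $2$ and entries $1$ between neighbors.

The graph has $K-1$ components, and the Fourier basis of the cycle gives

$$\lambda_{K+m}=\sin^2\frac{\pi\lceil(m+1)/2\rceil}{2M},\qquad0\le m\le2M-2.$$

Thus $0<\Lambda_K=\lambda_K\le\pi^2/(4M^2)$ and $\sqrt{\lambda_{K+m}}\ge m/(2M)$.

Among any $K$ disjoint nonempty sets, at least two contain none of the further instances. Each of these is a proper subset of the cycle, with boundary at least $2$ and volume at most $8M$. Hence $\mathrm{Ncut}_K\ge\rho_K\ge1/(4M)$.

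Finally, $m\Lambda_K/\sqrt{\lambda_{K+m}}\le\pi^2/(2M)<20/(4M)$. Also $\lambda_{K+m}/\lambda_K\ge m^2/\pi^2$, which implies Eq. 1 for large $m$. ∎

## E. PROOF OF THEOREM 5

As observed in [7], $\mathbf S=\mathbf B\mathbf B^\top$ for the binary cluster-membership matrix $\mathbf B$. Hence $1-\lambda_p\ge0$ for $p\le n$.

Let $\tau(x)\ge\tau$ count the basic partitions containing $x$, and let $n_i(x)$ be the size of its cluster in $\pi_i$. The inequality between arithmetic and harmonic means gives

$$\sum_{p=1}^n(1-\lambda_p)=\sum_x\frac{\tau(x)}{\sum_{i:\,x\in\mathcal X_i}n_i(x)}\le\frac1\tau\sum_i\sum_{x\in\mathcal X_i}\frac1{n_i(x)}=\bar K.$$

Take $\ell=1+\max\{K,N(1/2)\}$. Then $\lambda_\ell>1/2$, so $\eta\le2\Lambda_K$. Moreover,

$$\frac{m-1}2\le\sum_{K<p<\ell}(1-\lambda_p)\le\bar K-K+\Lambda_K.$$

Theorem 3(b) now gives

$$\mathrm{Ncut}_K\lesssim\Lambda_K+\big(1+(\bar K-K)_++\Lambda_K\big)\min\{\Lambda_K,1\},$$

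which implies the upper bound in Eq. 4. The lower bound is the variational inequality stated in Section 2.

For the worst-case ratio, apply Theorem 4 with $M=\bar K-K+2$. That ensemble has $\mathrm{Ncut}_K/\Lambda_K\ge M/\pi^2$, which matches Eq. 4 up to an absolute constant. ∎
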